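# Sharp Limits of MMD-Penalized In-Context Learning of Optimal Transport Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cole, Wang, Chen, Lu and Lai train an in-context operator for optimal transport (OT) by minimizing the transport cost plus $\lambda$ times a squared maximum mean discrepancy (MMD). We determine how well this objective identifies the OT map from prompts of length $s$, given unlimited pretraining. When the source measure varies with the task, the uncertainty left by the prompt acts as a second transport cost of size $\lambda/s$. Minimizers are then inconsistent once $\lambda$ is of order $s$, even for a segment of translated Gaussians. A smaller $\lambda$ does not restore the parametric rate $1/s$. In dimension $d\ge4$, for every fixed admissible kernel and every $\lambda$, the worst-case squared map error over one-dimensional task manifolds is at least of order $s^{-2/(d-1)}$. We prove upper bounds showing that this exponent is sharp. The exact rate under optimal tuning is $1/\log s$ for Gaussian kernels, $1/\log^2 s$ for inverse multiquadrics, and $s^{-2/d}$ for the Laplace kernel. Centering the penalty restores the rate $1/s$.

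**Keywords:** Optimal Transport; In-Context Operator Learning; Maximum Mean Discrepancy; Lower Bounds.

## 1 Introduction

Applications of optimal transport often require transport maps for many related pairs of measures. In-context operator learning amortizes this work. A model is pretrained on a distribution of pairs $(\rho_0,\rho_1)$. At test time it reads $s$ samples from each measure of a new pair and returns a map.

Cole, Wang, Chen, Lu and Lai [1] develop a theory for this problem. Their training objective needs no labels: it is the transport cost plus an MMD penalty of weight $\lambda$. Their Theorem 1 bounds its generalization gap when the tasks lie on a low-dimensional manifold. Their Theorem 3 converts a small loss into a small error in the map. It states the rate $\tilde O(1/s)$ with $\lambda=s$, for a fixed Gaussian source and commuting Gaussian targets. The natural improvement would combine the two results and recover the map at a parametric rate on general task manifolds.

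We show that this objective does not allow such an improvement, and we find the rates that it does allow. The prompt determines the task only to within $s^{-1/2}$, while the penalty compares the output with the true task. A strong penalty therefore rewards a map that roughly matches all nearby tasks at once, and such a map need not be optimal for any of them. A weak penalty fails to enforce the fine structure of the target. No value of $\lambda$ avoids both effects.

**Summary of main results.**

- For nondegenerate one-parameter families, a strong penalty forces a squared map error of order $\min\{1,\lambda/s\}^2$ (Theorem 1). For translated Gaussians and $\lambda\gg s$, the output becomes uncorrelated with the input in the coordinate where the tasks differ (Theorem 2).
- For every fixed admissible kernel and every $\lambda$, the worst-case error is at least of order $s^{-2/(d-1)}$, and it is larger for the usual kernels (Theorem 3). For those kernels, restricting to Lipschitz operators does not help (Theorem 4).
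- On every regular task family, the excess loss controls the map error up to terms that match these lower bounds (Theorem 5 and Corollary 1). The term $(\lambda/s)^2$ disappears if the source is fixed or the penalty is centered.

These results do not contradict the theorems of [1], whose map guarantee and experiments use a fixed source.

### 1.1 Related work

**In-context learning on spaces of measures.** The objective of [1] comes from Huang and Lai [2]. They prove that its minimizers solve the individual penalized problems when the operator receives the exact measures. Gao, Zhou and Lai [3] prove a similar consistency statement for stochastic mean-field control. We study what changes when the operator receives only samples. To our knowledge, neither the threshold $\lambda\asymp s$ nor the resulting rates have appeared before.

**Penalized and statistical optimal transport.** For a single pair of measures, MMD penalties recover the constrained problem as $\lambda\to\infty$ [4, 5]. Oscillating perturbations are known to have small MMD [6], and we use them in Section 4.2. Our upper bound uses the quadratic stability of strongly convex Brenier potentials, as in [7, 8]. For compactly supported measures with bi-Lipschitz maps and $d\ge4$, estimators that use the prompt alone attain $s^{-2/d}$ up to logarithms [8].

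**Simultaneous transport and variance penalties.** Wang and Zhang [9] study transports that must match several pairs of measures at once, and [10] gives a neural solver. A large penalty turns the in-context problem into a soft version of theirs. An unwanted conditional variance also appears in Bellman residual minimization. Our centered penalty follows the auxiliary-function correction used there [11].

### 1.2 Notation

We write $\gamma=\mathcal N(0,I_d)$ and $\langle x\rangle=1+|x|$, and we identify measures with their densities. For a signed measure $\sigma$, $\|\sigma\|_1$ is the mass of $|\sigma|$. For a kernel $k$ with reproducing kernel Hilbert space $\mathcal H$, put
$$k\sigma=\int k(\cdot,y)\,d\sigma(y),\qquad \langle\sigma,\sigma'\rangle_k=\int k\sigma\,d\sigma'.$$
Thus $\mathrm{MMD}(p,q)=\|p-q\|_k$. The image of $\sigma$ under a Markov kernel $K$ is $\sigma K$, and maps are regarded as Markov kernels. For random variables $A$ and $Y$, $\mathbb E[A\delta_Y]$ is the signed measure $B\mapsto\mathbb E[A\mathbf 1_{Y\in B}]$. Constants $c,C>0$ never depend on $s$, $\lambda$ or the operator.

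### 1.3 Organization

Section 2 sets up the problem and Section 3 states the results. Sections 4 and 5 prove the lower and upper bounds. Section 6 concludes, and Appendix A contains the auxiliary lemmas.

## 2 Problem setup

### 2.1 The in-context objective

A task $(\rho_0,\rho_1)$ is drawn from a task distribution $\mu$. The prompt $P=(\hat\rho_0,\hat\rho_1)$ consists of the empirical measures of $s$ independent samples from each measure. An *operator* is a Borel map $(P,x)\mapsto\mathcal G_P(x)\in\mathbb R^d$. For $\lambda>0$, the population risk of [1] is
$$\mathcal R_\lambda(\mathcal G)=\mathbb E\Big[\int|\mathcal G_P(x)-x|^2\,d\rho_0+\lambda\,\|(\mathcal G_P)_\#\rho_0-\rho_1\|_k^2\Big].$$
As in [1, Section 2.3], the expectation is over both the task and the prompt, and we measure performance by the *excess loss* and the *transport map error*:
$$\Delta_\lambda(\mathcal G)=\mathcal R_\lambda(\mathcal G)-\inf_{\mathcal G'}\mathcal R_\lambda(\mathcal G'),\qquad \mathcal E(\mathcal G)=\mathbb E\int|\mathcal G_P-T_{\rho_0,\rho_1}|^2\,d\rho_0 .$$
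Here $T_{\rho_0,\rho_1}$ is the Brenier map.

**Definition 1.** The *calibration gap* is $\mathcal D_{\lambda,s}(\mu)=\inf_{\mathcal G}\,[\mathcal E(\mathcal G)+\Delta_\lambda(\mathcal G)]$.

A lower bound on $\mathcal D_{\lambda,s}$ says that no operator makes both quantities small, whatever its architecture or training data. In particular, it bounds the map error of every minimizer of $\mathcal R_\lambda$ from below.

The risk extends to randomized operators, that is, Markov kernels $K_P(x,dy)$. This does not change its infimum (Lemma 4). Let $\bar\rho_i=\mathbb E[\rho_i\mid P]$. The bias–variance decomposition in $\mathcal H$ gives $\mathcal R_\lambda(K)=\mathbb E\,J_P(K_P)$, where
$$J_P(K)=\iint|y-x|^2K(x,dy)\,d\bar\rho_0(x)+\lambda\|\bar\rho_0K-\bar\rho_1\|_k^2+\lambda V_P(K),\tag{1}$$
$$V_P(K)=\mathbb E\big[\|(\rho_0-\bar\rho_0)K-(\rho_1-\bar\rho_1)\|_k^2\,\big|\,P\big].$$
Deleting the last term of (1) defines the *centered risk* $\mathcal R^\circ_\lambda$. We write $\Delta^\circ_\lambda$ for its excess loss.

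### 2.2 Kernels

The following assumption is in force throughout. It is [1, Assumption 5] together with continuity and a normalization.

**Assumption 1 (Admissible kernel).** The kernel $k$ does not depend on $s$. It is continuous, positive definite and characteristic, it satisfies $k(x,x)\le1$, and every function in $\mathcal H$ vanishes at infinity.

Hence $\|\sigma\|_k\le\|\sigma\|_1$. Also, a signed measure of total mass zero with $k\sigma=0$ is zero.

We call $k$ *standard* if $k(x,y)=k_0(x-y)=\int e^{i\xi\cdot(x-y)}\hat k(\xi)\,d\xi$, with $\nabla k_0\in L^1+L^\infty$, and one of the following holds.

- Type $\mathrm P_r$, with $r>d/2$: $\hat k(\xi)\asymp\langle\xi\rangle^{-2r}$.
- Type $\mathrm E_\alpha$, with $0<\alpha\le2$: $\hat k(\xi)\ge ce^{-C|\xi|^\alpha}$ everywhere, and $\hat k(\xi)\le Ce^{-c|\xi|^\alpha}$ for $|\xi|\ge1$.

For a standard kernel,
$$\mathrm{Lip}(k\sigma)\le C(\|\sigma\|_1+\|\sigma\|_\infty).\tag{2}$$
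We attach to each type a resolution $\varepsilon_\lambda$ and a rate $\Gamma_k(s)$.

| Type | Examples | $\varepsilon_\lambda$ | $\Gamma_k(s)$ |
|---|---|---|---|
| $\mathrm P_r$ | Matérn; Laplace, with $2r=d+1$ | $(2+\lambda)^{-1/(2r-2)}$ | $s^{-2/(2r-1)}$ |
| $\mathrm E_\alpha$ | finite sums of Gaussians, $\alpha=2$; inverse multiquadric, $\alpha=1$ | $\log^{-1/\alpha}(2+\lambda)$ | $\log^{-2/\alpha}s$ |

### 2.3 Task families

**Assumption 2 ($L$-regular family).** Let $L\ge1$. The task is $(\rho_{0,\theta},\rho_{1,\theta})$, where $\theta$ is random in a compact convex set $\Theta\subset\mathbb R^{d_{\mathcal M}}$ of diameter at most $L$, and the following hold.

1. For $i=0,1$, the maps $\theta\mapsto\sqrt{\rho_{i,\theta}}\in L^2$ and $\theta\mapsto\rho_{i,\theta}\in L^\infty$ are $L$-Lipschitz. The map $\theta\mapsto\rho_{i,\theta}\in L^1$ has an $L$-Lipschitz derivative $\dot\rho_{i,\theta}$. Also $\int e^{|x|/L}d\rho_{0,\theta}\le L$.
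2. The Brenier maps $T_\theta$ are Lipschitz, with $L^{-1}I\preceq\nabla T_\theta\preceq LI$ and $|T_\theta(0)|\le L$. They satisfy $\|T_\theta-T_{\theta'}\|_{L^2(\rho_{0,\theta})}\le L|\theta-\theta'|$.
3. For each $s$, some estimator $\hat\theta(P)$ satisfies $\mathbb E|\hat\theta-\theta|^4\le L/s^2$.

By conditions 2 and 3, a plug-in operator has $\mathcal E\le C/s$ on every such family.

Our main examples are the *Gaussian segments* $\mu_\nu$, given by
$$\theta\sim\mathrm{Unif}[-1,1],\qquad\rho_{0,\theta}=\mathcal N(\theta e_1,I_d),\qquad\rho_{1,\theta}=\nu .$$
The task manifold is a Wasserstein geodesic segment. If $T$ is the Brenier map from $\gamma$ to $\nu$, then $T_\theta(x)=T(x-\theta e_1)$. We use the target $\nu=\gamma$ and the targets
$$\nu_\pm=(1\pm a\sin(\zeta\cdot y))\,\gamma,\qquad 0<a\le\tfrac12,\quad|\zeta|\ge2.\tag{3}$$
By Lemma 5, and with the sample mean as $\hat\theta$, all these families are $L_0$-regular for a constant $L_0$ depending only on $d$.

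## 3 Main results

### 3.1 Lower bounds for a strong penalty

For a one-parameter family, define
$$\ell_\theta=\partial_\theta\log\rho_{0,\theta},\qquad\sigma_\theta=(T_\theta)_\#\dot\rho_{0,\theta}-\dot\rho_{1,\theta}.$$
The measure $\sigma_\theta$ is the first-order mismatch when $T_\theta$ is applied to a neighboring task.

**Assumption 3 (Nondegeneracy).** The parameter $\theta$ is uniform on an interval $\Theta$, and $\rho_{0,\theta}(x)$ is positive and smooth in $(\theta,x)$. For some $\theta_0\in\Theta$ and some divergence-free $j\in C_c^\infty(\mathbb R^d;\mathbb R^d)$,
$$b:=\int(k\sigma_{\theta_0})(T_{\theta_0}(x))\;j(x)\cdot\nabla\ell_{\theta_0}(x)\,dx\neq0 .$$

**Remark 1.** Let $d\ge2$. The condition $b\ne0$ can be met for every admissible kernel if $\sigma_{\theta_0}\ne0$ and $\ell_{\theta_0}$ is a function of $x_1$ whose derivative is nonzero on a dense set. To see this, take $j=(\partial_2\omega,-\partial_1\omega,0,\dots,0)$. If $b=0$ for all test functions $\omega$, then $(k\sigma_{\theta_0})(T_{\theta_0}(x))\,\ell_{\theta_0}'(x_1)$ is independent of $x_2$. It tends to zero as $x_2\to\infty$, so it vanishes. Then $k\sigma_{\theta_0}=0$, a contradiction.

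This covers the Gaussian segments. It also covers the whitening tasks $\mathcal N(0,\mathrm{diag}(\theta,1,\dots,1))\to\gamma$ with $\theta\in[1,3]$, which reverse the direction of the parametric problem in [1].

**Theorem 1 (Strong penalty).** Under Assumptions 2 and 3, there are $c,C>0$ such that for all $s\ge C$ and $\lambda\ge C\sqrt s$,
$$\mathcal D_{\lambda,s}(\mu)\ge c\,\min\{1,\lambda/s\}^2 .$$

With $\lambda=s$, the error of a minimizer therefore does not tend to zero. For still larger penalties, we can compute its limit.

**Theorem 2 (Loss of the input coordinate).** Let $\mu=\mu_\gamma$, $\lambda_s/s\to\infty$ and $\Delta_{\lambda_s}(\mathcal G^s)\to0$. Then $\mathcal E(\mathcal G^s)\to2$. Moreover, the covariance between the first coordinates of the query and of the output tends to zero.

On the same family, subtracting the sample mean from the first coordinate has error $1/s$. The identity map, which ignores the prompt, has error $1/3$.

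### 3.2 Lower bounds for every penalty

**Theorem 3 (No tuning gives the parametric rate).** Let $d\ge4$. There is $c=c(k,d)>0$ such that, for all large $s$, there are targets $\nu_\pm$ of the form (3) with
$$\inf_{\lambda>0}\ \max_\pm\ \mathcal D_{\lambda,s}(\mu_{\nu_\pm})\ge c\,s^{-2/(d-1)} .$$
If $k$ is standard, the right side can be replaced by $c\,\Gamma_k(s)$. If $k(-x,-y)=k(x,y)$, the two signs give the same value, so a single task distribution defeats every $\lambda$.

The task manifold here is one-dimensional, yet the exponent depends on the ambient dimension. For the Laplace kernel it is $2/d$, the exponent of estimation without any pretraining.

The effect is not caused by irregular competitors. Consider the Lipschitz condition of [1, Assumption 3]:
$$|\mathcal G_P(x)-\mathcal G_{P'}(x')|\le L_{\mathcal F}\big(|x-x'|+W_2(\hat\rho_0,\hat\rho_0')+W_2(\hat\rho_1,\hat\rho_1')\big).\tag{4}$$
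We omit the uniform bound on outputs in that assumption, since our targets have unbounded support.

**Theorem 4 (Lipschitz classes).** Let $d\ge4$ and let $k$ be standard. There are constants $c,L_{\mathcal F}>0$ such that, for all large $s$, some $L_0$-regular one-parameter family has the following property. For every $\lambda$ there is an operator $\mathcal G^\lambda$ satisfying (4) such that
$$\mathcal R_\lambda(\mathcal G)\le\mathcal R_\lambda(\mathcal G^\lambda)\quad\Longrightarrow\quad\mathcal E(\mathcal G)\ge c\,\Gamma_k(s).$$
In particular, this bound holds for every minimizer of $\mathcal R_\lambda$ over a class that contains all operators satisfying (4).

### 3.3 Matching upper bounds

**Theorem 5 (From excess loss to map error).** Let $d\ge4$, let $k$ be standard, and let $\mu$ be $L$-regular. There is $C=C(k,d,L)$ such that, for all $\lambda$, $s$ and $\mathcal G$,
$$\mathcal E(\mathcal G)\le C\Big(\Delta_\lambda(\mathcal G)+\underbrace{\varepsilon_\lambda^2}_{\text{weak penalty}}+\underbrace{(\lambda/s)^2}_{\text{strong penalty}}+\frac1s\Big),\tag{5}$$
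$$\mathcal E(\mathcal G)\le C\Big(\Delta^\circ_\lambda(\mathcal G)+\varepsilon_\lambda^2+\frac1s\Big).\tag{6}$$

**Corollary 1 (Sharp rates).** Let $d\ge4$, let $k$ be standard, and let $\mu$ range over the $L$-regular families, where $L\ge L_0$. For large $s$, uniformly in $0<\lambda\le s$,
$$\sup_\mu\mathcal D_{\lambda,s}(\mu)\asymp\varepsilon_\lambda^2+(\lambda/s)^2 .$$
For $\lambda\ge s$ the supremum is bounded below by a positive constant. Moreover,
$$\inf_\lambda\sup_\mu\mathcal D_{\lambda,s}(\mu)\asymp\sup_\mu\inf_\lambda\mathcal D_{\lambda,s}(\mu)\asymp\Gamma_k(s).$$

Letting $r\downarrow d/2$ among Matérn kernels shows that the exponent $2/(d-1)$ in Theorem 3 cannot be improved.

**Remark 2.** If the source is fixed, then $V_P$ does not depend on the operator, so $\Delta_\lambda=\Delta^\circ_\lambda$. For $\lambda$ large enough, (6) then gives minimizers the rate $1/s$ on every regular family with a fixed source.

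For varying sources, the same rate holds for minimizers of the centered risk. Its penalty equals
$$\sup_h\ \mathbb E\Big[2\int h_P\,d\big((\mathcal G_P)_\#\rho_0-\rho_1\big)-\lambda^{-1}\|h_P\|_{\mathcal H}^2\Big],$$
where the critic $h_P\in\mathcal H$ depends only on the prompt. The original penalty is the same supremum over critics that also know the true task.

## 4 Proofs of the lower bounds

Given the prompt, write
$$m=\mathbb E[\theta\mid P],\qquad Z=\theta-m,\qquad v=\mathbb E[|Z|^2\mid P],\qquad\kappa^4=\mathbb E[|Z|^4\mid P].$$

**Lemma 1 (Expansion of the variance term).** For a regular family, $\mathbb E\kappa^4\le C/s^2$ and $\|\bar\rho_i-\rho_{i,m}\|_1\le Lv$. If $\Theta$ is an interval, then uniformly in $K$,
$$V_P(K)=v\,\|\dot\rho_{0,m}K-\dot\rho_{1,m}\|_k^2+O(\kappa^3).\tag{7}$$
Suppose further that $\rho_{0,\theta}=\mathcal N(\theta e_1,I_d)$ and that the target is fixed. If, given $P$, $X\sim\bar\rho_0$ and $Y\sim K(X,\cdot)$, then
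$$V_P(K)=v\,\big\|\mathbb E[(X_1-m)\delta_Y\mid P]\big\|_k^2+O(\kappa^3).\tag{8}$$

*Proof.* Jensen's inequality gives $\kappa^4\le16\,\mathbb E[|\theta-\hat\theta|^4\mid P]$. Taylor's formula gives $\|\rho_{i,\theta}-\rho_{i,m}-Z\cdot\dot\rho_{i,m}\|_1\le L|Z|^2$, and averaging it gives the second claim. Hence $\rho_{i,\theta}-\bar\rho_i=Z\dot\rho_{i,m}+O(Z^2+v)$ in $L^1$. Markov kernels contract $\|\cdot\|_1$, and $\|\dot\rho_{i,m}\|_1\le2L$, so expanding the square gives (7). For (8), note that $\dot\rho_{0,m}=(x_1-m)\rho_{0,m}$, which is within $C\kappa$ of $(x_1-m)\bar\rho_0$ in $L^1$. ∎

### 4.1 Strong penalty

We improve an accurate map by composing it with a flow that preserves $\bar\rho_0$, a variation familiar from [12]. This leaves the middle term of (1) unchanged. It also leaves the transport cost almost unchanged to first order, while it lowers $V_P$ to first order. Replacing $j$ by $-j$ if necessary, assume that $b>0$.

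**Lemma 2 (Rearrangement).** Under Assumptions 2 and 3, there is $\delta>0$ with the following property. Let $\Pi$ be a probability measure on $\Theta$ with mean $m$, let $\bar\rho=\int\rho_{0,\theta}\,d\Pi$, and let $S$ be a map. Suppose that
$$\int|\theta-\theta_0|^2d\Pi\le\delta^2,\qquad\|S-T_{\theta_0}\|_{L^2(\bar\rho)}\le\delta .$$
Then the flow $F_t$ of $j/\bar\rho$ preserves $\bar\rho$. For $0\le t\le\delta$ and every continuous gradient field $T$,
$$\int|S\circ F_t-x|^2d\bar\rho\le\int|S-x|^2d\bar\rho+Ct\,\|S-T\|_{L^2(\bar\rho)}+Ct^2,\tag{9}$$
$$\|(S\circ F_t)_\#\dot\rho_{0,m}-\dot\rho_{1,m}\|_k^2\le\|S_\#\dot\rho_{0,m}-\dot\rho_{1,m}\|_k^2-bt.\tag{10}$$

*Proof.* The field $j/\bar\rho$ has a fixed compact support, and it is bounded together with its derivatives, uniformly in $\Pi$. Its flow preserves $\bar\rho$ because $\operatorname{div}j=0$.

The left side of (9) equals $\int|S-F_{-t}|^2d\bar\rho$, and $\int|F_{-t}|^2d\bar\rho=\int|x|^2d\bar\rho$. The change in cost is therefore
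$$-2\int S\cdot(F_{-t}(x)-x)\,d\bar\rho=2t\int S\cdot j\,dx+O(t^2).$$
Since $\int T\cdot j\,dx=0$, this proves (9).

Next, $(F_t)_\#\dot\rho_{0,m}=\dot\rho_{0,m}-tf+O(t^2)$ in $L^1$, where $f=j\cdot\nabla(\dot\rho_{0,m}/\bar\rho)$. So the squared norm in (10) changes by $-2tA+O(t^2)$, where
$$A=\langle S_\#\dot\rho_{0,m}-\dot\rho_{1,m},\,S_\#f\rangle_k .$$
Take any sequence of pairs $(\Pi,S)$ satisfying the hypotheses with $\delta\to0$. Along it, $\dot\rho_{i,m}\to\dot\rho_{i,\theta_0}$ and $f\to j\cdot\nabla\ell_{\theta_0}$ in $L^1$, and $S\to T_{\theta_0}$ locally in measure. The map $y\mapsto k(\cdot,y)\in\mathcal H$ is bounded and continuous, so dominated convergence gives $A\to b$. Thus $A\ge3b/4$ when $\delta$ is small, and (10) follows after decreasing $\delta$. ∎

**Proof of Theorem 1.** Put $\delta'=\delta/(8L)$.

*I: A set of good prompts.* We claim that, for large $s$, the event
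$$\mathcal A=\{|m-\theta_0|\le\delta',\ \ v\ge c/s,\ \ \kappa\le Cs^{-1/2}\}$$
has probability bounded below. Fix an interval $I\subset\Theta$ of positive length within distance $\delta'/2$ of $\theta_0$. Let $h$ be a small constant multiple of $s^{-1/2}$. By the Hellinger bound in Assumption 2, the prompt laws at $\theta$ and $\theta+2h$ are within total variation distance $1/2$. Hence
$$\mathbb P_\theta(|m-\theta|\ge h)+\mathbb P_{\theta+2h}(|m-\theta-2h|\ge h)\ge\tfrac12 .$$
Integrating in $\theta$ gives $\mathbb P(\theta\in I,\ |Z|\ge h)\ge p$ for a constant $p>0$. By Markov's inequality, each of the events
$$\{|Z|>\delta'/2\},\qquad\{|Z|\ge h,\ v<ph^2/4\},\qquad\{\kappa>Cs^{-1/2}\}$$
has probability at most $p/4$ when $s$ and $C$ are large. Thus $\mathbb P(\mathcal A)\ge p/4$.

*II: Improving an accurate operator.* Let $\beta=\min\{1,\lambda/s\}$ and $t=c_1\beta$, where $c_1\le\delta/4$ is a small constant. Fix $\mathcal G$, write $S=\mathcal G_P$, and let $e_P^2$ be its map error conditional on $P$. If $\mathcal E(\mathcal G)\ge pt^2/8$, we are done. Otherwise the event $\mathcal A'=\mathcal A\cap\{e_P\le t\}$ has probability at least $p/8$. On $\mathcal A'$, for large $s$,
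$$\|S-T_{\theta_0}\|_{L^2(\bar\rho_0)}\le e_P+L(|m-\theta_0|+\sqrt v)\le\delta/2,\tag{11}$$
and $\|S-T_m\|_{L^2(\bar\rho_0)}\le t+Cs^{-1/2}$.

Apply Lemma 2 with the posterior as $\Pi$ and with $T=T_m$. By (1) and (7),
$$J_P(S\circ F_t)-J_P(S)\le Ct\,(t+s^{-1/2})-\frac\lambda s\,\big(ct-Cs^{-1/2}\big).$$
The constants here do not depend on $c_1$. Choose $c_1$ small, and then require $\beta\sqrt s$ to exceed a large constant. The right side is then at most $-c\beta^2$.

The flow depends measurably on $P$. Replacing $S$ by $S\circ F_t$ on $\mathcal A'$ therefore defines an operator, and it shows that $\Delta_\lambda(\mathcal G)\ge c\beta^2$. ∎

**Remark 3.** The constants in Theorem 1 are uniform over the Gaussian segments with targets (3) and $W_2(\gamma,\nu_\pm)\le\delta/2$, where $\delta$ is taken from Lemma 2 for $\mu_\gamma$. Indeed, these families have the same sources and posterior as $\mu_\gamma$, and they also have $\dot\rho_1=0$. We apply Lemma 2 for $\mu_\gamma$, and use the actual map $T_m$ in (9). The only change is an extra term $W_2(\gamma,\nu_\pm)$ in (11).

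**Proof of Theorem 2.** Write the query as $X=U+\theta e_1$ with $U\sim\gamma$. Let $Y=\mathcal G^s_P(X)$, so that $\mathcal E=\mathbb E|Y-U|^2$.

Consider the randomized operator that replaces $X_1$ by an independent standard normal variable. It has zero penalty and cost $7/3$. Hence $\mathcal R_{\lambda_s}(\mathcal G^s)\le7/3+o(1)$. It follows that $\mathbb E|Y|^2$ is bounded, and that $\mathbb E\|(\mathcal G^s_P)_\#\rho_0-\gamma\|_k^2$ and $\mathbb EV_P$ are both $o(1/s)$.

The posterior is a normal law of variance $1/s$, centered at the sample mean and truncated to $[-1,1]$. So $sv\to1$ in probability. Using (8), $X_1-m=U_1+Z$ and $\mathbb E\theta=0$, we obtain
$$\|\mathrm{Law}(Y)-\gamma\|_k\to0,\qquad\|\mathbb E[\theta\delta_Y]\|_k\to0,\qquad\|\mathbb E[U_1\delta_Y]\|_k\to0 .$$
The laws of $(\theta,U,Y)$ are tight. Every weak limit has $Y\sim\gamma$ and $\mathbb E[\theta\mid Y]=\mathbb E[U_1\mid Y]=0$. By uniform integrability, $\mathbb E[\theta Y_1]\to0$ and $\mathbb E[U_1Y_1]\to0$, which proves the covariance claim. Also,
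$$\liminf\mathcal E\ge\liminf\mathbb E(Y_1-U_1)^2\ge2 .$$
Finally, the transport cost equals $\mathcal E-2\mathbb E[\theta Y_1]+1/3$ and is at most $7/3+o(1)$. So $\limsup\mathcal E\le2$. ∎

### 4.2 Weak penalty

Let $\nu_\pm$ be as in (3), and let $T_\pm$ be their Brenier maps from $\gamma$. Put $w=W_2(\gamma,\nu_\pm)$, which by reflection does not depend on the sign.

**Lemma 3 (Two targets).** For every admissible kernel,
$$4\max_\pm\mathcal D_{\lambda,s}(\mu_{\nu_\pm})\ge\tfrac34w^2-\lambda\|\nu_+-\gamma\|_k^2-C\frac\lambda s\,(w+s^{-1/2}).$$

*Proof.* We mix two operators, one for each target, and then recouple the mixture without changing its marginals.

Let $\mathcal R^+,\mathcal R^-,\mathcal R^0$ be the risks for the targets $\nu_+,\nu_-,\gamma$. Fix operators $\mathcal G^\pm$ of finite risk. The target samples are independent of $(\theta,\hat\rho_0)$, so freezing them at a suitable value does not increase $\mathcal E+\Delta_\lambda$. We may therefore assume that both operators read only $\hat\rho_0$. Let $\bar{\mathcal E}$ and $\bar\Delta$ be their average map error and average excess loss.

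Let $U\sim\gamma$ and a uniform sign $\eta$ be independent of each other and of $(\theta,\hat\rho_0)$. Set
$$X=U+\theta e_1,\qquad X'=T_\eta(U)+\theta e_1,\qquad Y=\mathcal G^\eta_{\hat\rho_0}(X).$$
Since $(\nu_++\nu_-)/2=\gamma$, both $X$ and $X'$ have law $\bar\rho_0$ given $\hat\rho_0$. Let $K$ and $K'$ be the conditional laws of $Y$ given $(\hat\rho_0,X)$ and given $(\hat\rho_0,X')$, respectively. Convexity and the parallelogram law give
$$\tfrac12\sum_\pm\mathcal R^\pm(\mathcal G^\pm)\ge\mathcal R^0(K),\qquad\tfrac12\sum_\pm\mathcal R^\pm(K')=\mathcal R^0(K')+\lambda\|\nu_+-\gamma\|_k^2 .$$
Hence $\bar\Delta\ge\mathcal R^0(K)-\mathcal R^0(K')-\lambda\|\nu_+-\gamma\|_k^2$.

We compare $K$ and $K'$ term by term in (1). The middle terms agree. Since $\theta$ is centered and independent of $(U,\eta)$,
$$\mathbb E|Y-X|^2-\mathbb E|Y-X'|^2=w^2+2\,\mathbb E\langle Y-T_\eta(U),\,T_\eta(U)-U\rangle\ge w^2-2w\sqrt{\bar{\mathcal E}} .$$
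By (8), $|V_P(K)-V_P(K')|\le C(vw+\kappa^3)$, which has expectation at most $C(w+s^{-1/2})/s$. Combine these estimates with $2w\sqrt{\bar{\mathcal E}}\le w^2/4+4\bar{\mathcal E}$, and take the infimum over $\mathcal G^\pm$. ∎

**Proof of Theorem 3.** Suppose that the targets are chosen so that, as $s\to\infty$,
$$w\to0,\qquad w\sqrt s\to\infty,\qquad s\,\|\nu_+-\gamma\|_k^2\le Cw .\tag{12}$$
Let $c_0$ be a small constant. If $\lambda\le c_0sw$, Lemma 3 gives $\max_\pm\mathcal D_{\lambda,s}\ge w^2/16$. If $\lambda>c_0sw$, Theorem 1 and Remark 3 give $\mathcal D_{\lambda,s}\ge cw^2$ for both signs.

Take $a=1/2$, so that $w\asymp1/|\zeta|$. By Lemma 5, (12) holds with the following choices.

- For a general kernel, take a suitable $\zeta$ with $|\zeta|\asymp s^{1/(d-1)}$.
- For type $\mathrm P_r$, take $|\zeta|=s^{1/(2r-1)}$.
- For type $\mathrm E_\alpha$, take $|\zeta|=(A\log s)^{1/\alpha}$ with $A$ large.

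The condition $d\ge4$ ensures that $w\sqrt s\to\infty$. If $k(-x,-y)=k(x,y)$, reflection through the origin exchanges the two problems and preserves $\mathcal E$ and $\Delta_\lambda$. ∎

**Remark 4.** For Gaussian kernels, no finite amount of smoothness gives a polynomial rate. With $a=|\zeta|^{-q}/2$, the first $q$ derivatives of $d\nu_\pm/d\gamma$ are uniformly bounded, and (12) still holds. The lower bound becomes $c(\log s)^{-q-1}$.

### 4.3 Lipschitz classes

**Proof of Theorem 4.** Let $\nu=\nu_+$ be the target just chosen, so that (12) holds and $w^2\asymp\Gamma_k(s)$. Let $T=T_+$ and $\tau=s^{-1/2}$. We use the Gaussian segment with target $\nu$, shortened to $\theta\sim\mathrm{Unif}[-\tau,\tau]$. Then $v\le\tau^2$ and $\kappa\le2\tau$. By scaling, $s\,\mathbb Ev$ is an absolute constant. Put $B=\lambda\,\mathbb Ev\asymp\lambda/s$.

For a pair $(U,Y)$ with $U\sim\gamma$, let $Q(Y)=\|\mathbb E[U_1\delta_Y]\|_k^2$. If $S_0\in\{\mathrm{id},T\}$, the measure $(S_0)_\#(x_1\gamma)$ is bounded in $L^1\cap L^\infty$. Expanding the square and using (2) gives
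$$Q(Y)\ge Q(S_0(U))-C\,\|Y-S_0(U)\|_{L^2}.\tag{13}$$
Let $\mathcal G$ have map error $e^2$. Its transport cost is at least $w^2-2w(e+\tau)$. Applying (8) and (13) conditionally on the prompt, we get
$$\mathcal R_\lambda(\mathcal G)\ge w^2+B\,Q(T(U))-C(w+B)(e+\tau).\tag{14}$$

For a $C$-Lipschitz map $S$, consider the operator $\mathcal G^S_P(x)=S(x-me_1)$. The posterior mean $m$ is a function of the first coordinate of the source sample mean, with derivative $sv\le1$. Hence $\mathcal G^S$ satisfies (4). By Lemma 1,
$$\mathcal R_\lambda(\mathcal G^S)\le\big(\|S(U)-U\|_{L^2}+C\tau\big)^2+2\lambda\|S_\#\gamma-\nu\|_k^2+B\,Q(S(U))+CB\tau.\tag{15}$$

*Case $B\le c_0w$.* Take $S=\mathrm{id}$. By (12), $\lambda\|\gamma-\nu\|_k^2\le Cc_0w^2$. By (13), $Q(U)\le Q(T(U))+Cw$. For small $c_0$, (14) and (15) give
$$\mathcal R_\lambda(\mathcal G)-\mathcal R_\lambda(\mathcal G^S)\ge w^2/2-Cw(e+\tau).$$

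*Case $B>c_0w$.* Apply Lemma 2 for $\mu_\gamma$, with $\theta_0=0$, the point mass at $0$ as $\Pi$, and the map $T$. Take $S=T\circ F_t$ with $t=c_1w$. Then $S_\#\gamma=\nu$, and
$$\|S(U)-U\|_{L^2}^2\le w^2+Ct^2,\qquad Q(S(U))\le Q(T(U))-bt .$$
For small $c_1$, it follows that
$$\mathcal R_\lambda(\mathcal G)-\mathcal R_\lambda(\mathcal G^S)\ge B\,\big(cw-C(e+\tau)\big).$$

Since $\tau=o(w)$, in both cases $\mathcal R_\lambda(\mathcal G)\le\mathcal R_\lambda(\mathcal G^S)$ forces $e\ge cw$. ∎

## 5 Proofs of the upper bounds

**Proof of Theorem 5.** We may assume that $\mathcal G$ has finite risk. Condition on $P$, and write
$$S=\mathcal G_P,\qquad T=T_m,\qquad u=\|S-T\|_{L^2(\bar\rho_0)},\qquad M_S=S_\#\bar\rho_0-\bar\rho_1 .$$
Assumption 2 gives $\mathcal E(\mathcal G)\le2\mathbb Eu^2+C/s$, so it suffices to bound $\mathbb Eu^2$. Let $J^\circ_P=J_P-\lambda V_P$, and let $h\in\mathcal H$ be the function that Lemma 6 associates with $T$.

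*I: The centered part.* Integrating the lower bound of Lemma 6 gives
$$J^\circ_P(S)-J^\circ_P(T)\ge cu^2-C\varepsilon_\lambda^2+\Big(\int h\,dM_S+\lambda\|M_S\|_k^2\Big)-\Big(\int h\,dM_T+\lambda\|M_T\|_k^2\Big).$$
The first bracket is at least $-\|h\|_{\mathcal H}^2/(4\lambda)$. The second is at most $\|h\|_{\mathcal H}^2/(4\lambda)+2\lambda\|M_T\|_k^2$. By Lemma 1, $\|M_T\|_k\le2Lv$. Hence
$$J^\circ_P(S)-J^\circ_P(T)\ge cu^2-C\varepsilon_\lambda^2-C\lambda\kappa^4.\tag{16}$$

*II: The variance part.* Put $D_\theta=|\theta-m|+\sqrt v$ and
$$g_\theta=k\big[T_\#(\rho_{0,\theta}-\bar\rho_0)-(\rho_{1,\theta}-\bar\rho_1)\big].$$
The measure in brackets has norm at most $CD_\theta$ in $L^1\cap L^\infty$. By (2), $\mathrm{Lip}(g_\theta)\le CD_\theta$. Expanding the square in $V_P(S)$ around $T$ gives
$$V_P(S)-V_P(T)\ge2\,\mathbb E\Big[\int(g_\theta\circ S-g_\theta\circ T)(\rho_{0,\theta}-\bar\rho_0)\,dx\,\Big|\,P\Big].$$
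By convexity of the squared Hellinger distance,
$$\int\frac{(\rho_{0,\theta}-\bar\rho_0)^2}{\rho_{0,\theta}+\bar\rho_0}\,dx\le2\,\big\|\sqrt{\rho_{0,\theta}}-\sqrt{\bar\rho_0}\big\|_{L^2}^2\le CD_\theta^2 .$$
Two applications of the Cauchy–Schwarz inequality now give
$$V_P(S)-V_P(T)\ge-C\,\mathbb E\Big[D_\theta^2\Big(\int|S-T|^2(\rho_{0,\theta}+\bar\rho_0)\,dx\Big)^{1/2}\,\Big|\,P\Big]\ge-C\kappa^2u.\tag{17}$$

*III: Combining the two parts.* By (16), (17) and Young's inequality,
$$J_P(S)-J_P(T)\ge cu^2-C\varepsilon_\lambda^2-C(\lambda+\lambda^2)\kappa^4 .$$
The left side has expectation at most $\Delta_\lambda(\mathcal G)$. Since $\mathbb E\kappa^4\le C/s^2$ and $\lambda\le1+\lambda^2$, this proves (5).

*IV: The centered risk.* Given $P$, draw $\theta$ from the posterior, draw $X\sim\rho_{0,\theta}$, and set $Y^*=T_\theta(X)$. Let $K^*$ be the conditional law of $Y^*$ given $(P,X)$. Then $\bar\rho_0K^*=\bar\rho_1$ and $\mathbb E[|Y^*-T(X)|^2\mid P]\le L^2v$. Use the lower bound of Lemma 6 for $S$ and its upper bound for $K^*$:
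$$J^\circ_P(S)-J^\circ_P(K^*)\ge cu^2-Cv-C\varepsilon_\lambda^2+\int h\,dM_S+\lambda\|M_S\|_k^2\ge cu^2-Cv-C\varepsilon_\lambda^2 .$$
Taking expectations and using Lemma 4 proves (6). ∎

**Proof of Corollary 1.** For $\lambda\le s$ we have $\varepsilon_\lambda\sqrt s\ge\varepsilon_s\sqrt s\to\infty$. The upper bound on $\mathcal D_{\lambda,s}$ therefore follows by applying (5) to a minimizing sequence.

For the lower bound, take $a=1/2$ and $|\zeta|=A/\varepsilon_\lambda$. For a large constant $A$, Lemma 5 gives $w\asymp\varepsilon_\lambda$ and $\lambda\|\nu_+-\gamma\|_k^2\le w^2/4$. If $\lambda/s\le c_0\varepsilon_\lambda$ with $c_0$ small, Lemma 3 gives the lower bound $c\varepsilon_\lambda^2$. Otherwise Theorem 1 for $\mu_\gamma$ gives $c(\lambda/s)^2$. Theorem 1 also covers $\lambda\ge s$.

In the last assertion, the lower bound is Theorem 3. For the upper bound, take $\lambda=s^{(2r-2)/(2r-1)}$ for type $\mathrm P_r$, and $\lambda=\sqrt s$ for type $\mathrm E_\alpha$. ∎

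## 6 Conclusion

On a regular finite-dimensional task family, the OT map can be estimated at rate $1/s$. When the source varies, the MMD-penalized objective does not select an estimator with this guarantee. Its penalty must satisfy $1\ll\lambda\ll s$ for uniform consistency, and the best rate in this window is $\Gamma_k(s)$. The cause is the conditional variance in (1), and removing it restores the parametric rate.

Our bounds concern a fixed kernel, and the hard target in Theorem 3 depends on $s$, as is usual in worst-case bounds. We leave open the case of bandwidths that shrink with $s$, the sharp rates for $d\le3$, and the number of pretraining tasks needed for the centered risk.

## A Auxiliary lemmas

### A.1 Removing randomization

The next lemma is an approximate form of classical purification [13].

**Lemma 4.** For a regular family, allowing randomized operators does not change the infimum of $\mathcal R_\lambda$ or of $\mathcal R^\circ_\lambda$.

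*Proof.* Represent a randomized operator of finite risk as $G(P,x,z)$, with $z$ uniform on $[0,1]$. Replacing $G$ by zero where $|G|>M$ changes either risk by $o(1)$ as $M\to\infty$. So we may assume that $G$ is bounded.

Partition $\mathbb R^d$ into cubes $Q$ of side $1/n$. Let $\iota_n$ be a Borel map that sends Lebesgue measure on each $Q$ to Lebesgue measure on $Q\times[0,1]$. For $f\in L^1$, let $f_n$ be its cubewise average. Then
$$\|(\iota_n)_\#f-f\otimes dz\|_1\le2\|f-f_n\|_1\to0 .$$
Define $\mathcal G^n_P(x)=G(P,\iota_n(x))$, and apply the estimate to $f=\rho_0$ and to $f=x_i\rho_0$. For each task and prompt, the pushforwards converge in $\|\cdot\|_1$ and the transport costs converge. Dominated convergence finishes the proof. ∎

### A.2 The oscillating targets

**Lemma 5.** Let $\nu_\pm$ be as in (3).

1. The Brenier maps $T_\pm$ from $\gamma$ satisfy $\frac13I\preceq\nabla T_\pm\preceq3I$ and $|T_\pm(x)-x|\le4a/|\zeta|$. Also $W_2(\gamma,\nu_\pm)\ge a/(3|\zeta|)$.
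2. For every admissible kernel and every $R\ge2$, some $\zeta$ with $R\le|\zeta|\le2R$ satisfies $\|\nu_+-\gamma\|_k^2\le CR^{-d}$.
3. For every $\zeta$, the quantity $\|\nu_+-\gamma\|_k^2$ is at most $C|\zeta|^{-2r}$ for type $\mathrm P_r$, and at most $Ce^{-c|\zeta|^\alpha}$ for type $\mathrm E_\alpha$.

*Proof.* (1) Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $F$ be the distribution function of the density $(1\pm a\sin(|\zeta|y))\phi(y)$. The Brenier map is the identity on $\zeta^\perp$, and it is $t=F^{-1}\circ\Phi$ along $\zeta$.

The ratios $F/\Phi$ and $(1-F)/(1-\Phi)$ lie in $[\frac12,\frac32]$. The function $\phi\circ\Phi^{-1}$ is concave on $[0,1]$ and vanishes at both ends. Comparing its values at $F(t(x))=\Phi(x)$ and at $\Phi(t(x))$ gives $\phi(x)/\phi(t(x))\in[\frac12,\frac32]$. Therefore $t'(x)=\phi(x)/F'(t(x))\in[\frac13,3]$.

Integration by parts over the tail that does not contain $0$ gives $|F(y)-\Phi(y)|\le2a\phi(y)/|\zeta|$. On the other hand, for $y=t(x)$,
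$$|F(y)-\Phi(y)|=|\Phi(x)-\Phi(y)|\ge|x-y|\min\{\phi(x),\phi(y)\}\ge\tfrac12|x-y|\,\phi(y).$$
This proves the displacement bound. Testing against the 1-Lipschitz function $\sin(\zeta\cdot y)/|\zeta|$ gives $W_2\ge W_1\ge a(1-e^{-2|\zeta|^2})/(2|\zeta|)$.

(2) We have $\|\nu_+-\gamma\|_k^2\le N(\zeta)$, where
$$N(\zeta)=\|\sin(\zeta\cdot y)\gamma\|_k^2+\|\cos(\zeta\cdot y)\gamma\|_k^2=\int\cos(\zeta\cdot z)\,q(z)\,dz$$
and $q(z)=\int k(y+z,y)\gamma(y+z)\gamma(y)\,dy$. The function $q$ is even, continuous and integrable, and its Fourier transform $N$ is nonnegative. Hence $\int N=(2\pi)^dq(0)\le C$. Averaging over the shell $R\le|\zeta|\le2R$ gives the claim.

(3) For a standard kernel, $N(\zeta)=\int e^{-|\xi-\zeta|^2}\hat k(\xi)\,d\xi$. This is at most $e^{-|\zeta|^2/4}+C\sup_{|\xi|\ge|\zeta|/2}\hat k(\xi)$. ∎

### A.3 An approximate Kantorovich potential in $\mathcal H$

**Lemma 6.** Let $d\ge4$ and let $k$ be standard. Let $T=\nabla\varphi$ be Lipschitz, with $L^{-1}I\preceq\nabla T\preceq LI$ and $|T(0)|\le L$. For every $\lambda>0$ there is $h\in\mathcal H$ with $\|h\|_{\mathcal H}^2\le C\lambda\varepsilon_\lambda^2$ such that, for all $x$ and $y$,
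$$c|y-Tx|^2-C\varepsilon_\lambda^2\langle x\rangle^q\le|x-y|^2-|x-Tx|^2-h(y)+h(Tx)\le C|y-Tx|^2+C\varepsilon_\lambda^2\langle x\rangle^q .$$
The constants $c,C,q$ depend only on $k$, $d$ and $L$.

*Proof.* Write $u=|y-Tx|$ and $G=|x-y|^2-|x-Tx|^2$. Since $|Tx|\le C\langle x\rangle$,
$$u^2/2-C\langle x\rangle^2\le G\le2u^2+C\langle x\rangle^2.\tag{18}$$
So $h=0$ works when $\varepsilon_\lambda$ is bounded below, and we may assume that $\lambda$ is large.

Let $\psi(y)=|y|^2-2\varphi^*(y)$, normalized so that $\psi(0)=0$. Then $|\nabla\psi(0)|+\|\nabla^2\psi\|_\infty\le C$. Since $\nabla\varphi^*(Tx)=x$,
$$G-\psi(y)+\psi(Tx)=2\big[\varphi^*(y)-\varphi^*(Tx)-x\cdot(y-Tx)\big]\in[u^2/L,\ Lu^2].\tag{19}$$

For type $\mathrm P_r$, take $\delta=\varepsilon_\lambda$ and $p\ge2$ with $p(r-2)>(d+4)/2$. This is possible because $r>d/2\ge2$. For type $\mathrm E_\alpha$, take $p=2$ and $\delta=A\varepsilon_\lambda$, with $A$ a large constant. Let $J$ be the largest integer with $\delta2^{pJ}\le1$. Put $R=2^J$ and $q=2p+2$.

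*I: Truncation.* Let $0\le\chi\le1$ be smooth, equal to $1$ on the unit ball, and supported in the ball of radius $2$. Put $\chi_R=\chi(\cdot/R)$ and $f=\chi_R\psi$. Then
$$G-f(y)+f(Tx)=\chi_R(y)\big[G-\psi(y)+\psi(Tx)\big]+(1-\chi_R(y))G+(\chi_R(Tx)-\chi_R(y))\psi(Tx).$$
By (18) and (19), this lies between $c_1u^2-E$ and $Cu^2+E$, where $c_1=\min\{1/2,1/L\}$ and
$$E=C\langle x\rangle^2\,\mathbf 1\{\max(|y|,|Tx|)>R\}.$$
Let $c_2$ be a small constant. If $\langle x\rangle\le c_2R$ and $E\ne0$, then $u\ge R/2$, so $E\le c_1u^2/2$. If $\langle x\rangle>c_2R$, then $E\le CR^{-2p}\langle x\rangle^q\le C\delta^2\langle x\rangle^q$. Thus the required inequalities hold with $f$ in place of $h$ and with $c=c_1/2$.

*II: Smoothing.* We smooth more coarsely far from the origin. Write $f=\sum_{i=0}^Jf_i$, with $f_0=\chi\psi$ and $f_i=(\chi_{2^i}-\chi_{2^{i-1}})\psi$ for $i\ge1$. Then
$$\|\nabla^2f_i\|_\infty\le C,\qquad\|f_i\|_{H^2}^2\le C2^{i(d+4)} .$$
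Let $\Psi$ be a real Schwartz function of integral $1$ whose Fourier transform is supported in the unit ball. Define
$$\delta_i=\delta2^{pi},\qquad h_i(y)=\int f_i(y-\delta_iz)\Psi(z)\,dz,\qquad h=\sum_{i=0}^Jh_i .$$
We have $|\nabla(h_i-f_i)|\le C\delta_i$ everywhere. If $i\ge1$ and $|y|\le2^{i-2}$, only $|z|\ge2^{i-2}$ contributes to the integral. The decay of $\Psi$ then improves the bound to $C\delta2^{-i}$. Summing over $i$,
$$|\nabla(h-f)(y)|\le C\delta\min\{\langle y\rangle,R\}^p .$$
Integrate this along the segment from $Tx$ to $y$, and use $\delta R^{p-1}\le1/R$. For large $\lambda$,
$$|(h-f)(y)-(h-f)(Tx)|\le C\delta\big(\langle x\rangle^p+R^{p-1}u\big)u\le c_1u^2/4+C\delta^2\langle x\rangle^{2p}.$$
So the required inequalities hold for $h$.

*III: The norm.* The squared norm in $\mathcal H$ is a constant multiple of $\int|\hat h|^2/\hat k$. Hence
$$\|h_i\|_{\mathcal H}^2\le C2^{i(d+4)}\sup_{|\xi|\le1/\delta_i}\frac1{\langle\xi\rangle^4\hat k(\xi)} .$$
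For type $\mathrm P_r$, the supremum is at most $C\delta_i^{4-2r}$. By the choice of $p$, the resulting bounds on $\|h_i\|_{\mathcal H}$ form a convergent geometric series. Thus $\|h\|_{\mathcal H}^2\le C\delta^{4-2r}\le C\lambda\varepsilon_\lambda^2$.

For type $\mathrm E_\alpha$, we get $\|h\|_{\mathcal H}^2\le C\delta^{-C}\exp(C\delta^{-\alpha})$, with $C$ independent of $A$. For large $A$ this is at most $C\lambda^{1/2}\le C\lambda\varepsilon_\lambda^2$. ∎
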